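\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[round]{natbib}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mem}{\textnormal{\textsc{Member}}}
\newcommand{\lrarr}{\leftrightarrow}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\mbl}{mb}
\DeclareMathOperator{\inn}{in}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{exm}[lem]{Example}

\title{Efficiently Checkable mDAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a directed acyclic graph (DAG) with hidden variables.  We show that either
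its discrete marginal model has exactly the equality constraints of a
latent-free DAG, or it is NP-hard to decide whether a given probability table
lies in the model.  For a class that includes all bow-free graphs, and all
graphs in which each variable has at most one hidden parent, we prove a full
dichotomy with a graphical criterion: the model equals that of a latent-free
DAG, or membership is NP-hard.
\end{abstract}

\section{Introduction}

A DAG with unrestricted latent variables determines a set of distributions over
its observed variables, called its \emph{marginal model}.  These models are
indexed by hypergraphs known as mDAGs \citep{evans16}, and we write $\M(\G)$ for
the model of an mDAG $\G$.  All observed variables in this paper have finite
state-spaces.

The equality constraints of $\M(\G)$ are known \citep{evans18}.  \citet{evans23}
showed that, whenever they are not the constraints of a latent-free DAG, the
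model must have inequality constraints too.  That result says nothing about how
complicated the inequalities are.  It leaves room for graphs that are not
equivalent to any DAG, but whose inequalities follow a simple pattern for all
state-spaces.  Such models would be almost as easy to check as a DAG.

We therefore ask: for which graphs can \emph{all} the constraints be checked
efficiently?  For a fixed mDAG $\G$, let $\Mem(\G)$ be the following problem.
The input is a state-space for each vertex, and a joint distribution $p$ written
out as a full table of rational numbers.  The task is to decide whether
$p \in \M(\G)$.  If $\G$ is a DAG this takes polynomial time, since we need only
check some conditional independences.  Our main result is that the inequalities
whose existence Evans established always make the problem hard.

\begin{thm} \label{thm:main}
Let $\G$ be any mDAG.  Then either $\Mem(\G)$ is NP-hard, or there is a DAG
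$\Hh$ with the same adjacencies as $\G$ such that, for all state-spaces,
$\M(\G) \subseteq \M(\Hh)$ and the two models satisfy the same polynomial
equations.
\end{thm}

In particular, membership is NP-hard if the conditional independences of $\G$
are not those of a DAG, or if $\G$ has a nested constraint that they do not
imply.

For many graphs we can say more.  A directed edge $v \to w$ is a \emph{bow} if
$v$ and $w$ share a latent parent, and we call the bow \emph{covered} if every
latent parent of $v$ is also a parent of $w$.  Let $\inn(v)$ consist of $v$, its
parents and its siblings.

\begin{thm} \label{thm:dich}
Let $\G$ be an mDAG in which every bow is covered.  Consider the conditions:
\begin{enumerate}[(a)]
\item for all siblings $v,w$, one of $\inn(v)$ and $\inn(w)$ contains the other,
and $\inn(v) \subseteq \inn(w)$ if $v \to w$;
\item every set of pairwise siblings is a bidirected face.
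\end{enumerate}
If both hold, then there is a DAG $\Hh$ with $\M(\G) = \M(\Hh)$ for all
state-spaces, and $\Mem(\G)$ can be solved in polynomial time.  Otherwise
$\Mem(\G)$ is NP-hard.
\end{thm}

This applies to every graph without bows, and so to ancestral graphs and to the
correlation scenarios of \citet{fritz12}.  It also applies whenever the
bidirected facets are disjoint, the setting in which \citet{sachs26} derive
complete lists of constraints.  We do not know whether the dichotomy holds for
all mDAGs.

The closest earlier results concern one graph: membership is NP-hard for the
Bell scenario \citep{pitowsky91, avis04}, which \citet{fritz12} showed how to
embed in the triangle.  For the instrumental graph, \citet{bonet01} showed that
the inequalities of \citet{pearl95} are incomplete for larger state-spaces.
Classifications of graphs have so far asked whether inequalities are present
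\citep{henson14, khanna23, ansanelli25}; we know of none by computational
complexity.  One consequence of ours concerns the inflation hierarchy
\citep{wolfe19, navascues20}.  Each fixed level is a linear program of size
polynomial in the table.  So, unless P${}={}$NP, no fixed level is exact over all
state-spaces for any of the graphs that we show to be hard.

Section \ref{sec:basic} gives definitions and introduces three graphical
obstructions.  Section \ref{sec:enc} encodes NP-complete problems as
distributions, and Section \ref{sec:hard} uses these to show that every
obstruction makes membership hard.  In Section \ref{sec:main} we describe the
graphs with no obstruction and prove both theorems.  Section \ref{sec:ext}
discusses the cases that remain.

\section{Basic concepts} \label{sec:basic}

An \emph{mDAG} $\G$ is a DAG on a finite set $V$, together with a simplicial
complex on $V$ that contains all singletons.  The members of the complex are
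\emph{bidirected faces}, and the maximal ones are \emph{facets}.  Distinct
vertices in a common face are \emph{siblings}, written $v \lrarr w$.  They are
\emph{pure} siblings if no directed edge joins them.  Two vertices are
\emph{adjacent} if they are siblings or are joined by a directed edge.  Each
vertex counts as its own ancestor and descendant.  We write $\pa$, $\ch$ and
$\sib$ for parents, children and siblings, and set
\[
\inn(v) = \{v\} \cup \pa(v) \cup \sib(v), \qquad
\inn^\circ(v) = \inn(v) \setminus \ch(v).
\]
The \emph{district} $\dis(v)$ is the connected component of $v$ under $\lrarr$.
For a childless vertex $v$ we put
$\mbl(v) = (\dis(v) \cup \pa(\dis(v))) \setminus \{v\}$.  The \emph{induced
subgraph} $\G_W$ keeps the directed edges and faces that lie within $W$.

\subsection{Marginal models}

\begin{dfn}
A distribution lies in $\M(\G)$ if it is the law of variables
\[
X_v = f_v\big(X_{\pa(v)}, (U_B : B \ni v)\big), \qquad v \in V,
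\]
for some functions $f_v$ and independent latent variables $U_B$, one for each
facet $B$.
\end{dfn}

Thus a bow $v \to w$ is covered if every facet containing $v$ also contains $w$.
We will use the following known facts.

\begin{prop} \label{prop:known}
Let $\G$ be an mDAG and let $p \in \M(\G)$.
\begin{enumerate}[(i)]
\item The latent variables may be taken to have finitely many values
\citep{rosset18, fraser20}.
\item If $y$ is childless, then the margin of $p$ over $V \setminus \{y\}$ lies in
$\M(\G_{V \setminus \{y\}})$, and given $X_{\mbl(y)}$ the variable $X_y$ is
independent of all the remaining ones \citep{richardson03, evans18}.
\item The model $\M(\G)$ is contained in the nested Markov model of $\G$, and has
the same dimension.  The strictly positive part of the nested model is a smooth
manifold of this dimension \citep{evans18}.
\end{enumerate}
\end{prop}

By (i) we may assume that every combination of latent values has positive
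probability, and so produces an outcome in the support of $p$.

All our reductions are polynomial-time many-one reductions.  Since $\G$ is
fixed, a table has polynomial size whenever each state-space does.

\begin{lem} \label{lem:sub}
If $\Mem(\G_W)$ is NP-hard for some $W \subseteq V$, then so is $\Mem(\G)$.
\end{lem}

\begin{proof}
Extend a distribution over $W$ by making the other variables constant.
Structural equations for $\G_W$ clearly extend to $\G$.  Conversely, substituting
the constants into structural equations for $\G$ gives equations for $\G_W$.
\end{proof}

\subsection{Obstructions}

\begin{dfn}
A \emph{collider path} is a sequence of distinct vertices
$\langle u, v_1, \ldots, v_k, y\rangle$, $k \geq 1$, with $u \in \inn(v_1)$,
$y \in \inn(v_k)$ and $v_1 \lrarr \cdots \lrarr v_k$.  It is \emph{minimal} if
\begin{itemize}
\item $u$ and $y$ are not adjacent;
\item $u \notin \inn(v_l)$ for $l > 1$, and $y \notin \inn(v_l)$ for $l < k$; and
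\item $v_l$ and $v_m$ are not siblings when $|l - m| > 1$.
\end{itemize}
A minimal collider path with $k = 1$ is an \emph{unshielded collider}.
\end{dfn}

\begin{dfn}
An \emph{obstruction} in $\G$ is any of the following.
\begin{description}
\item[Type A.] A minimal collider path on which some internal vertex is an
ancestor of an endpoint.
\item[Type B.] Pure siblings $v, w$ with $\inn^\circ(v) \not\subseteq \inn(w)$
and $\inn^\circ(w) \not\subseteq \inn(v)$.
\item[Type C.] A set $S$ of at least three vertices, with no directed edge
between them, such that $S$ is not a face but all its proper subsets are.
\end{description}
\end{dfn}

\begin{exm} \label{exm:obs}
The instrumental graph, $u \to v \to y$ with $v \lrarr y$, has an obstruction of
type A.  So does the graph $u \gets v \to y$ with $u \lrarr v \lrarr y$, and so
does the discriminating path $u \to v_1 \lrarr v_2 \lrarr y$ with $v_1 \to y$.
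The Bell graph $a \to v \lrarr w \gets b$ has an obstruction of type B, and the
bidirected triangle has one of type C.
\end{exm}

\section{Three encodings} \label{sec:enc}

We reduce from two NP-complete problems \citep{garey79}.  The first asks whether
an undirected graph $\Gamma$, with no isolated vertices, is 5-colourable.  The
second, \textsc{Partition}, gives positive integers $n_1, \ldots, n_m$ with sum
$N$, and asks whether some subset of them has sum $N/2$.  We may assume that
$s_i := n_i/N \leq \frac12$ for all $i$.

The structural equations may depend upon a solution of the instance, but the
table must be computable without one.  We arrange this by permuting the colours
and splitting them into shares, devices taken from zero-knowledge proofs
\citep{goldreich91, benor88}.

\begin{dfn}
Define a distribution $P^\Gamma(z,x,j)$ as follows.  The variable $z = (gh, c)$
is uniform over pairs consisting of an edge $gh$ of $\Gamma$ and a colour
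$c \in \{1,\ldots,5\}$.  Given $z$, the pair $(x,j)$ equals $(g,c)$, $(h,c)$ or
$(*,0)$, with respective probabilities $\frac15$, $\frac15$ and $\frac35$.
\end{dfn}

\begin{lem} \label{lem:col}
\begin{enumerate}[(i)]
\item If $\Gamma$ is 5-colourable, then $P^\Gamma$ is generated by equations
$x = \xi(z,\gamma)$ and $j = \psi(x,\gamma)$, where $\gamma$ is a uniform
permutation of the colours, independent of $z$.  Moreover $\psi(*,\gamma) = 0$,
and $\psi(g,\gamma)$ is a uniform colour for each fixed vertex $g$.
\item Suppose that $(z,x,j) \sim P^\Gamma$, that $\gamma$ is independent of $z$,
and that $j = \psi(x,\gamma)$ whenever $x \neq *$.  Then $\Gamma$ is
5-colourable.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\psi(\cdot,\gamma)$ be a proper colouring with its colours permuted by
$\gamma$.  Let $x$ be the endpoint of $gh$ with colour $c$, or $*$ if there is
none.

(ii) For $z = (gh,c)$ we have
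\[
\tfrac15 = P(x = g,\, j = c \mid z) \leq P(\psi(g,\gamma) = c).
\]
Summing over $c$ shows that equality always holds.  Hence $\psi(g,\gamma)$ is
almost surely a colour and, given $z$, the events $\{x = g\}$ and
$\{\psi(g,\gamma) = c\}$ agree almost surely.  The same is true for $h$.  Since
$x$ cannot equal both $g$ and $h$, we get
$P(\psi(g,\gamma) = \psi(h,\gamma) = c) = 0$.  So $\psi(\cdot,\gamma)$ is almost
surely a proper colouring.
\end{proof}

\begin{dfn}
For an instance of \textsc{Partition}, let $P^s(i,x,j)$ have entries
\[
P^s(i,1,i) = s_i^2 \quad (1 \leq i \leq m), \qquad
P^s(0,2,1) = P^s(1,2,0) = \tfrac14, \qquad
P^s(0,0,0) = \tfrac12 - \sum_i s_i^2,
\]
and be zero elsewhere.
\end{dfn}

\begin{lem} \label{lem:part}
\begin{enumerate}[(i)]
\item If the instance has a solution, then $P^s$ is generated by equations
$x = \xi(\alpha,\gamma)$, $i = \phi(x,\alpha)$ and $j = \phi(x,\gamma)$, with
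$\alpha,\gamma$ independent and uniform on $\{1,\ldots,N\}$.  Moreover
$\phi(0,\alpha) = 0$, the law of $\phi(1,\alpha)$ is $(s_1,\ldots,s_m)$, and
$\phi(2,\alpha)$ is a fair bit.
\item Suppose that $(i,x,j) \sim P^s$, with $i = \phi(x,\alpha)$ and
$j = \psi(x,\gamma)$ for independent $\alpha$ and $\gamma$.  Then the instance
has a solution.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Divide $\{1,\ldots,N\}$ into blocks of sizes $n_1,\ldots,n_m$, and group the
blocks into two halves of equal size, labelled $0$ and $1$.  Let $\phi(1,\cdot)$
return the block and $\phi(2,\cdot)$ the half.  Put $x = 1$ if $\alpha$ and
$\gamma$ are in the same block, $x = 2$ if they are in opposite halves, and
$x = 0$ otherwise.

(ii) Let $A_i = \{\phi(1,\alpha) = i\}$ and $C_i = \{\psi(1,\gamma) = i\}$.  The
outcome $(i,1,i)$ implies $A_i \cap C_i$, so $s_i^2 \leq P(A_i)P(C_i)$.
Therefore
\[
1 = \sum_i s_i \leq \sum_i \sqrt{P(A_i) P(C_i)}
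\leq \sum_i \frac{P(A_i) + P(C_i)}{2} \leq 1.
\]
It follows that $P(A_i) = P(C_i) = s_i$, and that $x = 1$ almost surely on
$A_i \cap C_i$.  In the same way, the events $A'_l = \{\phi(2,\alpha) = l\}$ and
$C'_l = \{\psi(2,\gamma) = l\}$, $l \in \{0,1\}$, each have probability
$\frac12$, and $x = 2$ almost surely on $A'_l \cap C'_{1-l}$.

By independence, $P(A_i \cap A'_l) > 0$ now forces $P(C_i \cap C'_{1-l}) = 0$.
This cannot happen for both values of $l$, because $P(C_i) > 0$.  So each $A_i$
lies in $A'_0$ or in $A'_1$, up to a null set, and the numbers $s_i$ for those
in $A'_0$ sum to $\frac12$.
\end{proof}

\begin{dfn}
Define $Q^\Gamma(z,t,i,j)$ as follows.  The \emph{questions} $z$ and $t$ are
independent and uniform, where $z = gh$ is an edge of $\Gamma$, and $t = (e,l)$
consists of a vertex $e$ and an index $l \in \{0,1\}$.  Given these, the
\emph{answer} $i = (i_{g0}, i_{g1}, i_{h0}, i_{h1})$ is uniform over the elements
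of $\mathbb{Z}_5^4$ with $i_{g0} + i_{g1} \neq i_{h0} + i_{h1}$.  The answer $j$
equals $i_{el}$ if $e \in \{g,h\}$, and is otherwise an independent uniform
element of $\mathbb{Z}_5$.
\end{dfn}

Under $Q^\Gamma$ the question $z$ is independent of $(t,j)$, and $t$ is
independent of $(z,i)$.

\begin{lem} \label{lem:bell}
\begin{enumerate}[(i)]
\item If $\Gamma$ is 5-colourable, then $Q^\Gamma$ is generated by equations
$i = \phi(z,\gamma)$ and $j = \psi(t,\gamma)$, with $\gamma$ independent of
$(z,t)$.
\item If there are functions $i(\cdot)$ and $j(\cdot)$ with
$Q^\Gamma(z,t,i(z),j(t)) > 0$ for all $z$ and $t$, then $\Gamma$ is 5-colourable.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take a proper colouring by $\mathbb{Z}_5$ and permute the colours uniformly.
Write the colour of each vertex $g$ as $\gamma_{g0} + \gamma_{g1}$, where the
$\gamma_{g0}$ are independent and uniform.  Answer each question with the
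corresponding entries of $\gamma$.

(ii) The map $g \mapsto j(g,0) + j(g,1)$ is a proper colouring.
\end{proof}

\section{Obstructions make membership hard} \label{sec:hard}

\subsection{Collider paths}

We let one internal vertex of the path play the part of $x$, and condition on
the others so as to join up the latent variables on either side of it.  This is
a classical version of entanglement swapping \citep[cf.][]{branciard10}.  A
related use of bidirected paths appears in \citet{evans21}.

\begin{prop} \label{prop:A}
If $\G$ has an obstruction of type A, then $\Mem(\G)$ is NP-hard.
\end{prop}

\begin{proof}
Take a shortest such obstruction $\langle u, v_1,\ldots,v_k,y\rangle$, and fix a
topological ordering.  Let $v_r$ be the latest internal vertex that is an
ancestor of an endpoint.  By symmetry, suppose it is an ancestor of $y$.

We claim that no other internal vertex is a descendant of $v_r$.  Otherwise let
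$v_l$ be the latest such descendant.  It is not an ancestor of an endpoint, and
so it has no children on the path.  The part of the path that runs from $v_l$
through $v_r$ to an endpoint is then a minimal collider path.  Since $v_r$ is an
ancestor of $v_l$, this is a shorter obstruction of type A, a contradiction.

Call $v_l$ a \emph{left connector} if $l < r$, and a \emph{right connector} if
$l > r$.  Choose a directed path from $v_r$ to $y$, and also one from $v_r$ to
$u$ if there is one.  Call the vertices on these paths, other than $v_r$, $u$ and
$y$, \emph{relays}.  No connector is a relay.  By Lemma \ref{lem:sub} we may
delete every vertex that is neither a relay nor on the collider path.  The claim
and acyclicity show that $y$ is not a parent of $v_k$, so $y \lrarr v_k$.
Likewise $u \lrarr v_1$ if $u$ is a descendant of $v_r$.

If $u$ is a descendant of $v_r$, we reduce from \textsc{Partition}, with
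$P = P^s$.  If not, we reduce from colouring, with $P = P^\Gamma$; here we write
$i = \alpha = z$ and $\phi(x,\alpha) = \alpha$.  In either case, for a positive
instance, part (i) of the relevant lemma generates $P(i,x,j)$ as
\[
x = \xi(\alpha,\gamma), \qquad i = \phi(x,\alpha), \qquad j = \psi(x,\gamma),
\]
with $\alpha$ and $\gamma$ independent and uniform on sets of sizes
$N_L, N_R \geq 2$.  For fixed $x$, let $\rho(\cdot \mid x)$ and
$\sigma(\cdot \mid x)$ be the laws of $\phi(x,\alpha)$ and $\psi(x,\gamma)$.
The lemmas give these laws explicitly, and they do not depend on the solution.

\emph{The table.}  Suppose first that the instance is positive.  Put $v_0 = u$
and $v_{k+1} = y$.  Take independent variables $K_0,\ldots,K_k$, where $K_l$ is a
copy of $\alpha$ for $l < r$ and a copy of $\gamma$ for $l \geq r$.  Place $K_l$
in a latent variable shared by $v_l$ and $v_{l+1}$.  (If $u$ is not a sibling of
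$v_1$, we are in the colouring case; then $u$ generates $K_0$ and $v_1$ reads it
from $X_u$.)  The vertices take the following values.
\begin{itemize}
\item Each connector $v_l$ takes the value $1$ if $K_{l-1} = K_l$, and $0$
otherwise.
\item The vertex $v_r$ takes the value $x = \xi(K_{r-1},K_r)$, and the relays copy
it.
\item The vertex $y$ takes the value $(x,j)$, where $j = \psi(x,K_k)$.
\item With $i = \phi(x,K_0)$, the vertex $u$ takes the value $(x,i)$ if it is a
descendant of $v_r$, and $i$ otherwise.
\end{itemize}
The resulting distribution $p$ lies in $\M(\G)$.

The connectors are independent, and equal $1$ with probability $1/N_L$ on the
left and $1/N_R$ on the right.  Condition on their values, with $m_L$ zeros on
the left and $m_R$ on the right, and set
\[
\theta = (1-N_L)^{-m_L}, \qquad \eta = (1-N_R)^{-m_R}.
\]
Let $I$ be the identity kernel and $J$ the uniform kernel.  Across a left
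connector with value $0$ the transition kernel is $(N_L J - I)/(N_L - 1)$, so the
kernel from $K_{r-1}$ to $K_0$ is $\theta I + (1-\theta)J$.  The same holds on the
right with $\eta$, independently, and $K_{r-1}$ and $K_r$ remain uniform.  Hence
the conditional law of $(i,x,j)$ is
\begin{align*}
&\theta\eta\, P(i,x,j) + (1-\theta)\eta\, \rho(i \mid x) P(x,j) \\
&\qquad + \theta(1-\eta)\, P(i,x)\sigma(j \mid x)
+ (1-\theta)(1-\eta)\, \rho(i \mid x) P(x) \sigma(j \mid x).
\end{align*}
These formulae do not involve the solution, so we use them to define $p$, in
polynomial time, for every instance.  Should they give a negative entry, the
instance is negative.  We then output instead the distribution in which
$X_u = X_y$ is a fair bit and all else is constant.  This is not in $\M(\G)$,
because $u$ and $y$ are not adjacent.

\emph{Recovering a solution.}  Now suppose that $p \in \M(\G)$, and take any
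structural equations for it.  Let $E$ be the event that every connector equals
$1$.  Given $E$ we have $(i,x,j) \sim P$.  Let $\gamma$ now collect the latent
variables of the facets that contain $y$ or a right connector, and let $\alpha$
collect the rest.  By minimality of the path, no facet of the first kind
contains $u$ or a left connector.

Every parent of a connector is a connector, except that in the colouring case
$u$ may be a parent of $v_1$.  In that case every parent of $u$ is a connector.
Substitute the value $1$ for all connector parents in the equations of the
connectors and, in the colouring case, of $u$.  By induction along the
topological ordering, $E$ holds exactly when each connector's equation then
returns $1$.  For left connectors this is a condition on $\alpha$ alone, and for
right connectors it is a condition on $\gamma$ alone.  So $\alpha$ and $\gamma$
are independent given $E$.

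On $E$, each parent of $y$ either is a connector with value $1$, or has value
$x$.  Hence $j$ is a function of $(x,\gamma)$.  Similarly $i$ is a function of
$(x,\alpha)$, and in the colouring case it is a function of $\alpha$ alone.  By
Lemma \ref{lem:part}(ii) or Lemma \ref{lem:col}(ii), the instance is positive.
\end{proof}

\subsection{Siblings and missing faces}

In the next two proofs we make several vertices report the same question, which
restricts the latent variables that it can depend upon.  This idea is due to
\citet{fritz12}, and is also used by \citet{evans23}.

\begin{prop} \label{prop:B}
If $\G$ has an obstruction of type B, then $\Mem(\G)$ is NP-hard.
\end{prop}

\begin{proof}
Let $v, w$ be the pure siblings.  Choose $a \in \inn^\circ(v) \setminus \inn(w)$
and $b \in \inn^\circ(w) \setminus \inn(v)$.  These four vertices are distinct.
By Lemma \ref{lem:sub} and Proposition \ref{prop:A}, we may assume that there are
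no other vertices and no obstruction of type A.

The vertex $a$ is a parent or a pure sibling of $v$, and is the only possible
parent of $v$.  It is adjacent to $w$ only if $w \to a$.  The symmetric
statements hold for $b$.  Write $\alpha$, $\lambda$ and $\beta$ for the latent
variables of $\{a,v\}$, $\{v,w\}$ and $\{w,b\}$, taking them to be constant if
the face is absent.  Every other facet is contained in $\{a,b\}$; let $\mu$
collect their latent variables.

\medskip
\emph{Case 1: $a$ and $b$ are pure siblings of $v$ and $w$ respectively, or
neither of the edges $w \to a$ and $v \to b$ is present.}

Let $p$ be the law of
\[
X_a = z, \qquad X_b = t, \qquad X_v = (z,i), \qquad X_w = (t,j),
\]
where $(z,t,i,j) \sim Q^\Gamma$.  If $\Gamma$ is 5-colourable then $p \in \M(\G)$:
place the variable $\gamma$ of Lemma \ref{lem:bell}(i) in $\lambda$, and pass each
question along the edge joining the two vertices that report it.

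Conversely, suppose $p \in \M(\G)$, and fix a value of $\lambda$.  We claim that,
if $a \lrarr v$, then $z$ is a function of $\alpha$ that takes every possible
value.  There are three situations to check.
\begin{itemize}
\item Suppose $a \to v$ is a bow.  Then $w \to a$ and $v \to b$ are absent.  Also
$b \notin \inn(a)$, or else $\langle b,a,v\rangle$ would be of type A.  So $X_a$
is a function of $\alpha$ alone.
\item Suppose $a$ is a pure sibling of $v$, and $w \to a$ and $v \to b$ are
absent.  Since $v$ has no parents, $z$ is a function of $(\alpha,\lambda)$.  It is
independent of $\lambda$, because $X_a$ is a function of $(\alpha,\beta,\mu)$.
\item Suppose both pairs are pure siblings.  Again $z$ is a function of
$(\alpha,\lambda)$.  Now $X_w$ is a function of $(\beta,\lambda)$ and determines
$X_b$, so $X_a$ is a function of $(X_w,\alpha,\mu)$.  Hence
$P(z \mid \beta,\lambda) = P(z \mid X_w) = P(z)$.
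\end{itemize}
This proves the claim.  For each $z$ choose a value $\alpha_z$ that produces it,
taking $\alpha_z$ to be the constant if $a$ and $v$ are not siblings.  Let $i(z)$
be the answer that $f_v$ gives when $\alpha = \alpha_z$ and $X_a = z$.  Define
$\beta_t$ and $j(t)$ symmetrically.

For each $(z,t)$ there is a value of $\mu$ such that
$(\alpha_z,\lambda,\beta_t,\mu)$ produces the questions $(z,t)$.  If $a \lrarr v$
and $b \lrarr w$, then any value will do.  If neither holds, then $(X_a,X_b)$ is a
function of $\mu$, and it takes all values.  If only $b \lrarr w$, say, then
$\beta_t$ ensures $X_b = t$; also $X_a$ is a function of $(X_b,\mu)$, and the pair
$(z,t)$ has positive probability.  Thus $Q^\Gamma(z,t,i(z),j(t)) > 0$ for all
$z,t$, and Lemma \ref{lem:bell}(ii) applies.

\medskip
\emph{Case 2: all other graphs.}

By symmetry assume $v \to b$.  If also $b \to w$, then $v$ is an ancestor of $w$.
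Since $\langle a,v,w\rangle$ is not of type A we then have $w \to a$, and by
acyclicity $a$ is a pure sibling of $v$.  So, exchanging $(a,v)$ with $(b,w)$ if
necessary, we may assume that $v \to b$ and that $b$ is a pure sibling of $w$.
As we are not in Case 1, we have $a \to v$.  The structural equations therefore
have the form
\[
X_w = f_w(\lambda,\beta), \quad X_a = f_a(X_w,\alpha,\mu), \quad
X_v = f_v(X_a,\alpha,\lambda), \quad X_b = f_b(X_a,X_v,\beta,\mu).
\]

We use one of two tables.  In both of them $X_w$ includes a variable $z$, we have
$P(X_a = * \mid X_w) > \frac12$, and
\[
X_v = z \ \text{ if } X_a = *, \qquad X_v = X_a \ \text{ otherwise.}
\]
The values of $z$ are distinct from those of $X_a$, so $b$ can recover $X_a$ from
$X_v$.

For any structural equations generating such a table, $z$ is a function of
$\lambda$ alone.  Indeed, $(\alpha,\mu)$ is independent of $(\lambda,\beta)$, so
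$P(X_a = * \mid \lambda,\beta) = P(X_a = * \mid X_w) > \frac12$.  Hence
$z(\lambda,\beta) = f_v(*,\alpha,\lambda)$ for a set of values of $\alpha$ with
probability greater than $\frac12$.  For given $\lambda$, only one value of $z$
can have this property.

Suppose first that $w \to a$ and $a \lrarr b$.  Take $(z,x,j) \sim P^\Gamma$, and
set $X_w = z$, $X_a = x$ and $X_b = j$.  If $\Gamma$ is 5-colourable, this table
is generated by placing $z$ in $\lambda$, and the variable $\gamma$ of Lemma
\ref{lem:col}(i) in $\mu$.  Conversely, if the table is in $\M(\G)$, then $z$ is
independent of $(\beta,\mu)$, and $j = f_b(x,x,\beta,\mu)$ whenever $x \neq *$.
So Lemma \ref{lem:col}(ii) applies.

Suppose instead that one of $w \to a$ and $a \lrarr b$ is absent.  Take
$(z,t,i,j) \sim Q^\Gamma$ and set $X_w = (z,i)$.  Using an independent coin, set
$(X_a,X_b) = (*,0)$ with probability $\frac23$, and $(X_a,X_b) = (t,j)$ otherwise.
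If $\Gamma$ is 5-colourable, this table is generated by placing $z$ in $\lambda$
and the variable $\gamma$ of Lemma \ref{lem:bell}(i) in $\beta$, while $a$
generates $t$ and the coin.

Conversely, suppose this table is in $\M(\G)$, and fix $\beta$.  For each $z$
choose a value $\lambda_z$ that produces it, and write
$f_w(\lambda_z,\beta) = (z,i(z))$.  If $w \to a$ is absent, choose for each $t$
values $(\alpha_t,\mu_t)$ that give $X_a = t$, and let
$j(t) = f_b(t,t,\beta,\mu_t)$.  If $a \lrarr b$ is absent, then $f_b$ does not
depend upon $\mu$, and we let $j(t) = f_b(t,t,\beta)$.  Here, since $X_a$ is
independent of $X_w$, for each $z$ and $t$ some value of $(\alpha,\mu)$ gives
$X_a = t$ when $X_w = (z,i(z))$.  In both situations
$Q^\Gamma(z,t,i(z),j(t)) > 0$ for all $z,t$, and Lemma \ref{lem:bell}(ii) applies.
\end{proof}

\begin{prop} \label{prop:C}
If $\G$ has an obstruction of type C, then $\Mem(\G)$ is NP-hard.
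\end{prop}

\begin{proof}
Restrict to the set $S$.  For $u \in S$, let $U_{-u}$ be the latent variable of
the facet $S \setminus \{u\}$; it is the only one that $u$ does not see.  Choose
distinct $v,w \in S$.  With $(z,t,i,j) \sim Q^\Gamma$, set $X_v = (z,i)$,
$X_w = (t,j)$, and $X_u = (z,t)$ for all other $u$.  If $\Gamma$ is 5-colourable,
this table is generated by placing $z$ in $U_{-w}$, $t$ in $U_{-v}$, and $\gamma$
in any third latent variable.

Conversely, suppose the table is in the model.  Every $u \neq w$ reports $z$, so
$z$ does not depend upon $U_{-u}$.  Hence $z$ is a function of $U_{-w}$, and
similarly $t$ is a function of $U_{-v}$.  Fix the other latent variables, and
choose one value of $U_{-w}$ for each $z$ and one value of $U_{-v}$ for each $t$.
The resulting answers have the form $i(z)$ and $j(t)$, so Lemma
\ref{lem:bell}(ii) applies.
\end{proof}

\section{mDAGs without obstructions} \label{sec:main}

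\subsection{Equality constraints}

\begin{lem} \label{lem:sink}
Suppose $\G$ has no obstruction of type A or B.  Then there is a childless vertex
$y$ such that $\mbl(y)$ is exactly the set of vertices adjacent to $y$.
\end{lem}

\begin{proof}
For childless vertices, write $y \lhd y'$ if there is an unshielded collider
$\langle u,v,y\rangle$ with $v$ an ancestor of $y'$.  This relation is
irreflexive, since there is no obstruction of type A.  We show that it is
transitive.

Let $\langle u,v,y\rangle$ witness $y \lhd y'$, and let $\langle u',v',y'\rangle$
witness $y' \lhd y''$.  If $v$ is an ancestor of $v'$ then $y \lhd y''$, so
suppose it is not.  Take a directed path from $v$ to $y'$.  No vertex on this path
is an ancestor of $v'$.  Nor is any a descendant of $v'$, because $v'$ is not an
ancestor of $y'$.  We claim that every vertex $w$ on the path satisfies
\[
w \in \inn(v') \qquad \text{and} \qquad \inn^\circ(w) \subseteq \inn(v').
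\]
The first statement holds for $w = y'$.  Suppose it holds for $w$, so that $w$
is a pure sibling of $v'$.  If the second statement failed, the absence of type B
would give $\inn^\circ(v') \subseteq \inn(w)$.  Now $u'$ and $y'$ lie in
$\inn^\circ(v')$, since $v'$ is not an ancestor of either.  So both would lie in
$\inn(w)$.  They are not adjacent, so neither would equal $w$, and
$\langle u',w,y'\rangle$ would be of type A.  Hence the second statement holds
for $w$.  It implies the first statement for the preceding vertex on the path,
and the claim follows by induction.

Taking $w = v$ gives $u,y \in \inn^\circ(v) \subseteq \inn(v')$.  So
$\langle u,v',y\rangle$ is an unshielded collider, and $y \lhd y''$.

Now let $y$ be maximal under $\lhd$.  Every vertex has a childless descendant, so
$y$ is not an endpoint of any unshielded collider.  All vertices adjacent to $y$
lie in $\mbl(y)$.  If some other vertex does too, then there is a collider path
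to $y$ from a vertex not adjacent to it.  Take a shortest such path
$\langle u,v_1,\ldots,v_k,y\rangle$.  It is minimal, and so $k \geq 2$.  The
vertex $v_1$ is adjacent to $y$, or we could start the path there.  It is neither
a sibling nor a child of $y$, so $v_1 \to y$.  The path is then of type A, a
contradiction.
\end{proof}

\begin{prop} \label{prop:eq}
Suppose $\G$ has no obstruction of type A or B.  Then there is a DAG $\Hh$ with
the same adjacencies such that, for all state-spaces, $\M(\G) \subseteq \M(\Hh)$
and the two models have the same Zariski closure.
\end{prop}

\begin{proof}
Remove the vertex given by Lemma \ref{lem:sink}, and repeat; removing a vertex
creates no obstruction.  Order the vertices so that those removed first come
last, and let $\Hh$ have an edge from the earlier to the later vertex of each
adjacent pair.  Then $\pa_\Hh(y) \subseteq \inn(y)$ for all $y$.  By Proposition
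\ref{prop:known}(ii), under any $p \in \M(\G)$ each $X_y$ is independent of its
other predecessors given $X_{\pa_\Hh(y)}$.  Hence $\M(\G) \subseteq \M(\Hh)$.

Fix $y$.  The model $\M(\G)$ contains every distribution in which the variables
other than $X_y$ are independent and uniform, and $X_y$ is then drawn from an
arbitrary conditional distribution given $X_{\pa_\Hh(y)}$.  To see this, store the
value of each sibling of $y$ in a latent variable that it shares with $y$.  So the
tangent space of the nested model at the uniform distribution contains every
function of $(x_y, x_{\pa_\Hh(y)})$ that sums to zero over $x_y$.

These spaces of functions are orthogonal for different $y$, and their dimensions
add up to $\dim \M(\Hh)$.  By Proposition \ref{prop:known}(iii) we get
$\dim \M(\G) = \dim \M(\Hh)$.  The Zariski closure of $\M(\Hh)$ is irreducible,
since this model is parameterized polynomially by its conditional probabilities.
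So the two closures agree.
\end{proof}

\subsection{Equivalence to a DAG}

In the next result a vertex recomputes the value of a sibling from that
sibling's inputs.  The same mechanism underlies the edge-addition rule of
\citet{henson14}, and the examples of equivalence in \citet{evans23}.

\begin{prop} \label{prop:dag}
If an mDAG $\G$ satisfies conditions (a) and (b) of Theorem \ref{thm:dich}, then
there is a DAG $\Hh$ with $\M(\G) = \M(\Hh)$ for all state-spaces.
\end{prop}

\begin{proof}
Let $<$ order the vertices by the size of $\inn(v)$, with ties broken by a
topological ordering of $\G$.  Let $\Hh$ have the directed edges of $\G$, together
with a \emph{sibling edge} $v \to w$ for each pair of siblings with $v < w$.  By
(a), the two rules agree on bows, and $\inn(v) \subseteq \inn(w)$ for each sibling
edge $v \to w$.  Note that distinct vertices with $v \in \inn(w)$ and
$w \in \inn(v)$ must be siblings.  We need two properties of $\Hh$.
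\begin{enumerate}[(1)]
\item \emph{If $v \to w$ is a sibling edge, then
$\pa_\Hh(v) \subseteq \pa_\Hh(w)$.}  Let $u \in \pa_\Hh(v)$, so that $u \neq w$
and $u \in \inn(v) \subseteq \inn(w)$.  If $u \notin \pa_\Hh(w)$, then $w \to u$
is a sibling edge, and so $v \in \inn(w) \subseteq \inn(u)$.  Then $u$ and $v$ are
siblings, giving $u < v < w < u$, which is impossible.
\item \emph{If $v \to w$ and $v \to w'$ are distinct sibling edges, then
$w \lrarr w'$.}  Indeed $w \in \inn(v) \subseteq \inn(w')$, and symmetrically.
\end{enumerate}
A shortest directed cycle in $\Hh$ would contain a sibling edge, and (1) would
shorten it.  So $\Hh$ is a DAG.

Let $p \in \M(\Hh)$, with equations $X_v = f_v(X_{\pa_\Hh(v)}, E_v)$ for
independent errors $E_v$.  By (2) and (b), some facet contains $v$ and all its
siblings $w > v$.  Place $E_v$ in the latent variable of that facet.  We show by
induction on $v$, in a topological ordering of $\Hh$, that $X_v$ can be computed
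within $\G$ by $v$ and by each child $w$ of $v$ in $\Hh$.  The vertex $v$ sees
$E_v$, and can compute $X_{\pa_\Hh(v)}$ by induction.  If $v \to w$ in $\G$, then
$w$ sees $X_v$.  Otherwise $v \to w$ is a sibling edge, so $w$ sees $E_v$, and it
can compute $X_{\pa_\Hh(v)}$ by (1) and induction.  Hence $p \in \M(\G)$.

Conversely, take an initial segment $W$ of a topological ordering of $\Hh$, which
is also topological for $\G$.  Let $y$ be its last vertex, and let
$y = w_0 \lrarr w_1 \lrarr \cdots \lrarr w_m$ be a shortest bidirected path in
$\G_W$ from $y$ to some vertex $w_m$.  We have $w_1 \to w_0$ in $\Hh$.  By (2), no
$w_l$ points to both of its neighbours on the path, so $w_m \to \cdots \to w_0$.
Thus $\inn(w_m) \subseteq \inn(y)$.  It follows that $\mbl(y)$, computed in
$\G_W$, is contained in $\pa_\Hh(y)$.  Proposition \ref{prop:known}(ii) now gives
$\M(\G) \subseteq \M(\Hh)$.
\end{proof}

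\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\G$ has an obstruction of type A or B, apply Proposition \ref{prop:A} or
\ref{prop:B}.  Otherwise apply Proposition \ref{prop:eq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
If (a) and (b) hold, then Proposition \ref{prop:dag} gives an equivalent DAG, and
its conditional independences can be checked in polynomial time.  By the results
of Section \ref{sec:hard}, it remains to show that (a) and (b) hold whenever
there is no obstruction.

Let $v \to w$ be a bow.  It is covered, so $\sib(v) \subseteq \inn(w)$.  Any parent
$u$ of $v$ is adjacent to $w$, or else $\langle u,v,w\rangle$ would be of type A.
By acyclicity $u$ is not a child of $w$, so $u \in \inn(w)$.  Hence
$\inn(v) \subseteq \inn(w)$.

Next let $v, w$ be pure siblings.  There is no obstruction of type B, so we may
assume $\inn^\circ(v) \subseteq \inn(w)$.  Any other element $u$ of $\inn(v)$ is the
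head of a bow $v \to u$.  This bow is covered, so $u$ lies in a facet containing
$v$ and $w$.  Hence again $\inn(v) \subseteq \inn(w)$, and (a) holds.

Finally, if (b) fails, take an inclusion-minimal set $S$ of pairwise siblings that
is not a face.  Then $|S| \geq 3$.  If there were an edge $v \to w$ within $S$, it
would be a covered bow, and any facet containing $S \setminus \{w\}$ would contain
$S$.  So there is no such edge, and $S$ is an obstruction of type C.
\end{proof}

\section{Extension to all mDAGs} \label{sec:ext}

It is natural to conjecture that every mDAG is either equivalent to a DAG, or has
an NP-hard membership problem.  We have not proved this.  It is true on three
vertices: there are just five such mDAGs that are not equivalent to a DAG
\citep{khanna23}.  They are three versions of the instrumental graph, the graph
with two bows in Example \ref{exm:obs}, and the triangle, and each has an
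obstruction.

In general, our results show that a counterexample must have an uncovered bow,
and must have the adjacencies and equality constraints of a DAG.  The difficulty
with an uncovered bow $v \to w$ is that $v$ can use the latent variable it shares
with $w$ as a key, and so pass on information about its other latent parents
through $X_v$.  The answers in our encodings can themselves carry such messages,
and the arguments that keep a question hidden then fail.

Our hard tables also contain zeros, and the problem we consider is exact
membership.  It would be interesting to classify the graphs for which hardness
persists when the table is strictly positive, or when the distance to the model
is needed only to a fixed accuracy.

\begin{thebibliography}{99}

\bibitem[Ansanelli et al.(2025)]{ansanelli25}
M.~M. Ansanelli, E.~Wolfe and R.~W. Spekkens.
The observational partial order of causal structures with latent variables.
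arXiv:2502.07891, 2025.

\bibitem[Avis et al.(2004)]{avis04}
D.~Avis, H.~Imai, T.~Ito and Y.~Sasaki.
Deriving tight Bell inequalities for 2 parties with many 2-valued observables
from facets of cut polytopes. arXiv:quant-ph/0404014, 2004.

\bibitem[Ben-Or et al.(1988)]{benor88}
M.~Ben-Or, S.~Goldwasser, J.~Kilian and A.~Wigderson.
Multi-prover interactive proofs: how to remove intractability assumptions.
In \emph{Symposium on Theory of Computing}, 1988.

\bibitem[Bonet(2001)]{bonet01}
B.~Bonet. Instrumentality tests revisited.
In \emph{Uncertainty in Artificial Intelligence}, 2001.

\bibitem[Branciard et al.(2010)]{branciard10}
C.~Branciard, N.~Gisin and S.~Pironio.
Characterizing the nonlocal correlations created via entanglement swapping.
\emph{Physical Review Letters}, 104:170401, 2010.

\bibitem[Evans(2016)]{evans16}
R.~J. Evans. Graphs for margins of Bayesian networks.
\emph{Scandinavian Journal of Statistics}, 43:625--648, 2016.

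\bibitem[Evans(2018)]{evans18}
R.~J. Evans. Margins of discrete Bayesian networks.
\emph{Annals of Statistics}, 46:2623--2656, 2018.

\bibitem[Evans(2021)]{evans21}
R.~J. Evans. Dependency in DAG models with hidden variables.
In \emph{Uncertainty in Artificial Intelligence}, 2021.

\bibitem[Evans(2023)]{evans23}
R.~J. Evans. Latent-free equivalent mDAGs.
\emph{Algebraic Statistics}, 14, 2023. arXiv:2209.06534.

\bibitem[Fraser(2020)]{fraser20}
T.~C. Fraser. A combinatorial solution to causal compatibility.
\emph{Journal of Causal Inference}, 8, 2020. arXiv:1902.07091.

\bibitem[Fritz(2012)]{fritz12}
T.~Fritz. Beyond Bell's theorem: correlation scenarios.
\emph{New Journal of Physics}, 14:103001, 2012.

\bibitem[Garey and Johnson(1979)]{garey79}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}.
Freeman, 1979.

\bibitem[Goldreich et al.(1991)]{goldreich91}
O.~Goldreich, S.~Micali and A.~Wigderson.
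Proofs that yield nothing but their validity, or all languages in NP have
zero-knowledge proof systems. \emph{Journal of the ACM}, 38, 1991.

\bibitem[Henson et al.(2014)]{henson14}
J.~Henson, R.~Lal and M.~F. Pusey.
Theory-independent limits on correlations from generalized Bayesian networks.
\emph{New Journal of Physics}, 16:113043, 2014.

\bibitem[Khanna et al.(2023)]{khanna23}
S.~Khanna, M.~M. Ansanelli, M.~F. Pusey and E.~Wolfe.
Classifying causal structures: ascertaining when classical correlations are
constrained by inequalities. arXiv:2308.02380, 2023.

\bibitem[Navascu\'es and Wolfe(2020)]{navascues20}
M.~Navascu\'es and E.~Wolfe.
The inflation technique completely solves the causal compatibility problem.
\emph{Journal of Causal Inference}, 8, 2020.

\bibitem[Pearl(1995)]{pearl95}
J.~Pearl. On the testability of causal models with latent and instrumental
variables. In \emph{Uncertainty in Artificial Intelligence}, 1995.

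\bibitem[Pitowsky(1991)]{pitowsky91}
I.~Pitowsky. Correlation polytopes: their geometry and complexity.
\emph{Mathematical Programming}, 50:395--414, 1991.

\bibitem[Richardson(2003)]{richardson03}
T.~S. Richardson. Markov properties for acyclic directed mixed graphs.
\emph{Scandinavian Journal of Statistics}, 30:145--157, 2003.

\bibitem[Rosset et al.(2018)]{rosset18}
D.~Rosset, N.~Gisin and E.~Wolfe.
Universal bound on the cardinality of local hidden variables in networks.
\emph{Quantum Information and Computation}, 18, 2018. arXiv:1709.00707.

\bibitem[Sachs et al.(2026)]{sachs26}
M.~C. Sachs, E.~E. Gabriel, R.~J. Evans and A.~Sj\"olander.
Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

\bibitem[Wolfe et al.(2019)]{wolfe19}
E.~Wolfe, R.~W. Spekkens and T.~Fritz.
The inflation technique for causal inference with latent variables.
\emph{Journal of Causal Inference}, 7, 2019.

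\end{thebibliography}

\end{document}
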